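# On a Nadaraya-Watson Estimator with Two Pairs of Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Marie select the bandwidths of the numerator and of the denominator of the Nadaraya-Watson estimator separately, and bound the risk of the quotient by a multiple of the sum of the two risks. We select two pairs of bandwidths and average the two resulting quotients, damped where the denominator is too small. The loss of this average exceeds the smallest loss attained on the observed sample, over all pairs, by a term of order $1/n$ up to logarithms. The leading constant is one, the sample is not split, and the only assumption on the model is an exponential moment of the response. The same device makes the PCO oracle inequality for the numerator exact. For the usual continuous kernels, its remainder then has the optimal order $1/n$ under a fourth moment.

## 1. Introduction

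Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be $n\ge2$ i.i.d. pairs of real random variables with $0<\mathbb E(Y_1^2)<\infty$, and write
$$Y_i=b(X_i)+\varepsilon_i,\qquad b(x):=\mathbb E(Y_1|X_1=x).$$
For a bounded symmetric kernel $K$ and $h,h'>0$, set
$$\widehat s_h(x):=\frac1n\sum_{i=1}^nY_iK_h(x-X_i),\qquad \widehat f_{h'}(x):=\frac1n\sum_{i=1}^nK_{h'}(x-X_i).$$
When $X_1$ has a density $f$, these estimate $s:=bf$ and $f$. Their quotient $\widehat b_{h,h'}$ is the *two bandwidths Nadaraya-Watson* (2bNW) estimator of Comte and Marie [4].

These authors choose $h$ and $h'$ in a grid $\mathcal H_n$ by the Penalized Comparison to Overfitting (PCO) method of Lacour, Massart and Rivoirard [13]. Their main result [4, Theorem 4.2] assumes that $f$ and $s$ are bounded and that $Y_1$ has an exponential moment. With $s_h:=K_h*s$, it gives for $\vartheta\in(0,1)$
$$\mathbb E\|\widehat s_{\widetilde h}-s\|_2^2\le(1+\vartheta)\min_{h\in\mathcal H_n}\mathbb E\|\widehat s_h-s\|_2^2+\frac C\vartheta\Big(\|s_{h_{\min}}-s\|_2^2+\frac{\log(n)^5}n\Big).\tag{1}$$
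They deduce that the risk of the quotient on $\{f\ge m_n\}$ is at most $Cm_n^{-2}$ times the sum of (1) and its analogue for $f$ [4, Corollary 4.3]. Halconruy and Marie [8] extend both bounds to more general kernels.

The second bound does not compare the selected quotient with the best quotient, because it ignores cancellation between the two errors. In the small noise simulations of [4], one cross-validated bandwidth does much better than the quotient of the two oracles. We ask whether one procedure can match *every* pair of bandwidths, including a pair chosen with knowledge of $b$ and of the sample. An average of two estimators does so.

- **The quotient** (Theorem 3.2). We prove an oracle inequality with leading constant one against the smallest realized loss over all pairs $(h,h')$. The loss may be taken on the whole line, there is no factor $m_n^{-2}$, and the law of $X_1$ is arbitrary.
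- **The numerator** (Theorem 4.2). Under the assumptions of (1), we replace $1+\vartheta$ by $1$, move the minimum inside the expectation, remove the bias term and lower the remainder to $\log(n)^4/n$. For the usual continuous kernels, a fourth moment and a bounded $f(x)\mathbb E(Y_1^2|X_1=x)$ give the remainder $C/n$ over all bandwidths in $[1/n,1]$. This order is optimal.

Cross-validation is known to be asymptotically optimal (Stone [17], Härdle and Marron [10]). For a fixed smooth density, its excess loss is $O_{\mathbb P}(1/n)$ (Hall and Marron [9]). Rigollet and Tsybakov [15] aggregate kernel density estimators by sample splitting, with factor $1+C/\log(n)$ and remainder $\log(n)^3/n$. The closest exact inequalities without splitting concern linear estimators of a Gaussian mean. Bellec [2] matches the smallest realized loss at a cost logarithmic in the number of estimators. Bellec and Yang [3] match the smallest risk of ordered smoothers without this logarithm. Here the design is random, the loss is evaluated out of sample, the quotient is nonlinear, and the smoothers need not be ordered.

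The idea of combining just two estimators is due to Audibert [1]; see also Gaïffas and Lecué [7]. Our two-step rule is a variant of the greedy $Q$-aggregation of Dai, Rigollet and Zhang [5] and of the midpoint estimator of [12], which treat dictionaries independent of the sample. The main new step for the quotient is to extrapolate the leave-one-out error from hold-out errors. It borrows the use of Markov's polynomial inequality and duality from analysis on the discrete cube (see Eskenazis and Ivanisvili [6], and the related decoupling of O'Donnell and Zhao [14]).

Section 2 defines the quotients, Sections 3 and 4 state the results, and Section 5 proves them.

**Notations.**

1. $K_h:=K(\cdot/h)/h$, $K_0$ is the Dirac mass at $0$, and $\ell:=\log(n)$.
2. $P_X$ is the law of $X_1$, and $\|g\|_A^2:=\int_Ag^2dP_X$ for a Borel set $A$. The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.
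3. $\mathcal Fg(t):=\int e^{itx}g(x)dx$.
4. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2. The damped 2bNW estimator

A quotient needs protection against small denominators. The proofs in [4] discard the points where $\widehat f_{h'}\le m_n/2$. We compare $\widehat f_{h'}$ with the local mass of the sample instead of a fixed level. For $\theta=(h,h')$, let
$$\overline K(x):=\sup_{|y|\ge|x|}|K(y)|,\qquad\omega_\theta:=\overline K_h\vee\overline K_{h'},\qquad N_\theta(x):=\frac1n\sum_{i=1}^n\omega_\theta(x-X_i).$$
Given an integer $J\ge1$, define
$$\check b_\theta:=\frac{\widehat s_h}{\widehat f_{h'}}\left[1-\Big(1-\frac{\widehat f_{h'}^{\,2}}{N_\theta^2}\Big)^J\right],\tag{2}$$
with $\check b_\theta:=0$ where $\widehat f_{h'}=0$.

The bracket lies in $[0,1]$. It is at least $1-1/n$ wherever $|\widehat f_{h'}|\ge N_\theta\sqrt{\ell/J}$. If $K$ is nonnegative and nonincreasing on $\mathbb R_+$, then $N_{(h,h)}=\widehat f_h$. In that case $\check b_{(h,h)}$ is exactly the classical Nadaraya-Watson estimator, for every $J$.

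The polynomial $\chi(u):=(1-(1-u^2)^J)/u$ has degree $2J-1$, and
$$\check b_\theta=\frac{\widehat s_h}{N_\theta}\,\chi\Big(\frac{\widehat f_{h'}}{N_\theta}\Big),\qquad|\chi|\le\sqrt J\ \text{ and }\ |\chi'|\le2J\ \text{ on }[-1,1].\tag{3}$$
Indeed, $|\chi(u)|\le(J|u|)\wedge|u|^{-1}$ and $\chi'(u)=2J(1-u^2)^{J-1}-\chi(u)/u$. In particular, $|\check b_\theta|\le\sqrt J\max_i|Y_i|$.

## 3. A bandwidths selection procedure for the 2bNW estimator based on two-step cross-validation

Let $\mathcal H_n\subset(0,\infty)$ have at most $n$ elements, let $\Theta:=\mathcal H_n^2$, and fix a Borel set $A$, for instance $A=\mathbb R$. Denote by $\check b_\theta^{(-i)}$ the estimator (2) computed without $Z_i$, and set
$$\mathrm{CV}(\theta):=\frac1n\sum_{i:X_i\in A}\big(Y_i-\check b_\theta^{(-i)}(X_i)\big)^2,\qquad\widehat D(\theta,\theta'):=\frac1n\sum_{i:X_i\in A}\big(\check b_\theta^{(-i)}(X_i)-\check b_{\theta'}^{(-i)}(X_i)\big)^2.$$
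The first pair is chosen by cross-validation. The second is also rewarded for giving an estimator far from the first:
$$\widehat\theta_1\in\arg\min_{\theta\in\Theta}\mathrm{CV}(\theta),\qquad\widehat\theta_2\in\arg\min_{\theta\in\Theta}\Big\{\mathrm{CV}(\theta)-\frac14\widehat D(\theta,\widehat\theta_1)\Big\},\qquad\widetilde b:=\frac{\check b_{\widehat\theta_1}+\check b_{\widehat\theta_2}}2.$$

**Assumption 3.1.** There exist $\alpha,\mathfrak m>0$ such that $\mathbb E(e^{\alpha|Y_1|})\le\mathfrak m$.

**Theorem 3.2.** *Under Assumption 3.1, there is a constant $\mathfrak c$, depending only on $\alpha$ and $\mathfrak m$, such that*
$$\mathbb E\Big(\|\widetilde b-b\|_A^2-\min_{\theta\in\Theta}\|\check b_\theta-b\|_A^2\Big)_+\le\mathfrak c\,\frac{J^3\log(n)^5}n.$$
*If $|Y_1|\le1$, the right-hand side can be replaced by $CJ^3\log(n)^3/n$, with $C$ universal.*

Up to this remainder, $\widetilde b$ is thus as good as $\check b_{\widehat\theta}$ for every rule $\widehat\theta$. This covers separate PCO selection, single-bandwidth cross-validation and the pair of oracle bandwidths. For a nonnegative unimodal kernel, $J=1$ already suffices to match the best classical Nadaraya-Watson estimator. We do not claim that the powers of $J$ and $\log(n)$ are optimal.

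The next statement has the form of [4, Corollary 4.3], but it keeps the cancellation between numerator and denominator.

**Corollary 3.3.** *Suppose also that $X_1$ has a bounded density $f$, that $\overline K$ is integrable, and that $J=\lceil\log(n)^2\rceil$. Fix $m>0$. Let $\Theta_m$ be the set of pairs in $\Theta$ such that $h\wedge h'\ge\log(n)^2/n$ and $K_{h'}*f\ge m$ on $A$. Then*
$$\mathbb E\|\widetilde b-b\|_A^2\le\frac4{m^2}\min_{(h,h')\in\Theta_m}\mathbb E\|\widehat s_h-b\widehat f_{h'}\|_A^2+C\,\frac{\log(n)^{11}}n.$$

The sum of the two risks is recovered from
$$\|\widehat s_h-b\widehat f_{h'}\|_A^2\le2\|f\|_\infty\|\widehat s_h-s\|_2^2+2\|b^2f\|_\infty\|\widehat f_{h'}-f\|_2^2.\tag{4}$$

**Remark 3.4.** Inequality (4) can lose a power of $n$. Let $K$ be a density supported by $[-1,1]$, let $A=[0,1]$, and suppose that $f\ge m$ on $[-1,2]$. Take for $\mathcal H_n$ the numbers $2^{-j}$ in $[1/n,1]$.

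(a) Suppose that $|b(x)-b(y)|\le L|x-y|^\beta$ with $\beta\le1$, and that $\mathrm{var}(Y_1|X_1)\le\sigma^2$. Since
$$\widehat s_h(x)-b(x)\widehat f_h(x)=\frac1n\sum_i(Y_i-b(x))K_h(x-X_i),$$
the pair $(h,h)$ gives the bound $C(L^2h^{2\beta}+\sigma^2/(nh))$. No smoothness of $f$ is needed, and the variance involves $\sigma^2$ instead of $\mathbb E(Y_1^2)$.

(b) Suppose that $b(x)=e^{-x}$ and $f(x)\propto e^{-x}$ on $[-1,2]$. Then $K_{1/2}*s=b\,(K_1*f)$ on $A$, so the pair $(1/2,1)$ gives $\mathbb E\|\widetilde b-b\|_A^2\le C\log(n)^{11}/n$. By contrast, the expectation of the right-hand side of (4) is at least $cn^{-4/5}$ for all pairs, since $K\ge0$. A single bandwidth also leaves a bias of exact order $h^2$.

## 4. A bandwidths selection procedure for the numerator based on the PCO method

In this section, $X_1$ has a bounded density $f$, and $K$ is integrable with $\int K=1$. For $h_0\ge0$, consider
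$$\mathrm{crit}(h):=\|\widehat s_h\|_2^2-\frac2{n^2}\sum_{i\ne j}Y_iY_j(K_h*K_{h_0})(X_i-X_j).$$
For $h_0=h_{\min}$, this is the PCO criterion of [4] up to a term free of $h$. For $h_0=0$, it is least squares cross-validation. Taking the smallest minimizers, define
$$\widehat h_1:=\arg\min_{h\in\mathcal H_n}\mathrm{crit}(h),\qquad\widehat h_2:=\arg\min_{h\in\mathcal H_n}\Big\{\mathrm{crit}(h)-\frac14\|\widehat s_h-\widehat s_{\widehat h_1}\|_2^2\Big\},\qquad\widetilde s:=\frac{\widehat s_{\widehat h_1}+\widehat s_{\widehat h_2}}2.$$
Put $\phi:=\mathcal FK$ and $\kappa:=1-(1-\phi)^2$. The next assumption is only used to remove the logarithms.

**Assumption 4.1.** The kernel $K$ is locally absolutely continuous, and $\psi(x):=-K(x)-xK'(x)$ is bounded and integrable. For some $k>0$ and all $t>0$,
$$|1-\phi(t)|\ge c(t\wedge1)^k,\qquad|t\phi'(t)|\le C(t^k\wedge t^{-1}),\qquad|\phi(t)|\le Ct^{-2}.$$
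Moreover, $\int_0^T\kappa(t)dt>0$ for every $T\in(0,\infty]$.

For $T=\infty$, the last condition reads $\|K\|_2^2<2K(0)$, as in Stone [17].

**Examples.** Assumption 4.1 holds with $k=2j$ when $\phi(t)=1-(1-e^{-t^2/2})^j$. This includes the Gaussian kernel ($j=1$) and the kernel used in the simulations of [4] ($j=4$).

It holds with $k=2$ for symmetric unimodal densities which are compactly supported and absolutely continuous, with $K'$ of bounded variation. The triangular, Epanechnikov and biweight kernels are of this type. To check the last condition, write $K$ as a mixture of centered uniform densities. By Jensen's inequality, it is enough to consider $\phi(t)=\sin(t)/t$. Then $\kappa>0$ on $(0,\pi)$, and for $T\ge\pi$,
$$\int_0^T\kappa\ge2\int_0^{2\pi}\frac{\sin t}t\,dt-\frac\pi2>1.$$

**Theorem 4.2.** *The inequality*
$$\mathbb E\Big(\|\widetilde s-s\|_2^2-\min_{h\in\mathcal H_n}\|\widehat s_h-s\|_2^2\Big)_+\le C\big(\|s_{h_0}-s\|_2^2+r_n\big)$$
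*holds in each of the following cases.*

*(i) With $r_n=\log(n)^4/n$, if $s$ is bounded, Assumption 3.1 holds, and $\mathcal H_n\subset[1/n,1]$ has at most $n$ elements.*

*(ii) With $r_n=1/n$, if $f(x)\mathbb E(Y_1^2|X_1=x)$ is bounded, $\mathbb E(Y_1^4)<\infty$, Assumption 4.1 holds, and $\mathcal H_n=[1/n,1]$.*

*The constant depends only on $K$, on a lower bound for $\mathbb E(Y_1^2)$, and on the bounds in the assumptions. For $h_0=0$, the bias term vanishes.*

In the model of [4], the boundedness condition in (ii) means that $b^2f$ is bounded, which is Assumption 2.3 there. Taking $Y_i=1$ gives the same result for the denominator, for every bounded density.

**Proposition 4.3.** *There exists $a>0$, depending only on $K$, with the following property. Let $X_1$ be uniform on $[0,a]$, with independent standard Gaussian noise. For $n$ large enough and every estimator $\widehat s$, some constant function $b$ with value in $[0,1]$ satisfies*
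$$\mathbb E\|\widehat s-s\|_2^2-\min_{h\in[1/n,1]}\mathbb E\|\widehat s_h-s\|_2^2\ge\frac1n.$$

So no estimator improves the order of the remainder in (ii).

## 5. Proofs

Notation introduced in a subsection is local to it.

### 5.1. Proof of Theorem 3.2

We first reduce to bounded responses. Let $\tau:=6\ell/\alpha$ and $\overline b(x):=\mathbb E(Y_1\mathbf 1_{|Y_1|\le\tau}|X_1=x)$. The event $\{\max_i|Y_i|>\tau\}$ has probability at most $Cn^{-5}$. By (3) and the Cauchy-Schwarz inequality, it contributes at most $CJ/n$. Moreover, $\|b-\overline b\|_A\le Cn^{-3/2}$. Outside that event, replacing $b$ by $\overline b$ therefore changes a difference of losses by at most $C\sqrt J\tau n^{-3/2}$.

By homogeneity, it remains to treat $|Y_1|\le1$. From now on, constants are universal. Set $r:=\lceil56\ell\rceil$. All losses are at most $4J$, so we may assume that $n\ge r$.

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample. We call these $2n$ labelled points the *pool*, and locate them by their abscissas. For $\delta\in\{0,1\}^n$, let $S_\delta$ be the sample whose $j$-th point is $Z_j$ if $\delta_j=0$, and $Z_j'$ otherwise. Thus $S_0$ is the observed sample. Let $S_\delta^{-i}$ be $S_\delta$ without its $i$-th point.

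We call $\delta$ *balanced* if every interval containing $N\ge r$ points of the pool contains at least $N/4$ points of $S_\delta$.

For a subset $S$ of the pool, let $b_\theta(\cdot;S)$ be $\mathbf 1_A$ times the estimator (2) computed from $S$. For $\theta,\theta'\in\Theta$, put $\Delta:=b_\theta-b_{\theta'}$, and let $d$ be a median of $\|\Delta(\cdot;S_0)\|_A$. The dependence of $\Delta$ and $d$ on $(\theta,\theta')$ is left implicit. We use three lemmas, proved after the main argument.

**Lemma 5.1.** *For every integer $k\ge1$, there is a probability measure $\nu$ on $[1/(4k^2),1]$ such that $|q(0)|\le2\int|q|d\nu$ for every polynomial $q$ of degree at most $k$.*

**Lemma 5.2.**

*(i) For every pool, the proportion of unbalanced $\delta$ is at most $4n^{-5}$. Each fixed $\delta$ is unbalanced with probability at most $4n^{-5}$.*

*(ii) There are an event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-5}$ and functions $p_\theta(\cdot,u):\mathbb R\to[0,1]$, indexed by the points $u$ of the pool, all determined by the pool, such that*
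$$\sum_up_\theta(x,u)\le r,\qquad\text{and}\qquad\int p_\theta(x,u)P_X(dx)\le\frac{C\ell}n\ \text{ on }\Omega.$$
*For every balanced $\delta$ and every subset $S'$ of the pool,*
$$|b_\theta(x;S_\delta)-b_\theta(x;S')|\le CJ\sum_{u\in S_\delta\triangle S'}p_\theta(x,u).$$

*(iii) Given the pool, $\theta$, $x$ and $i$, there is a polynomial in $\delta$ of degree at most $4Jr$, bounded by $\sqrt J$ on $\{0,1\}^n$, which is within $3J/n$ of $b_\theta(x;S_\delta^{-i})$ for every balanced $\delta$. It is measurable in $x$.*

**Lemma 5.3.** *Let $\varrho^2:=CJ^2\ell^3/n$, with $C$ large enough. Call a sample $S$ regular if, for all $\theta,\theta'$ and $i$,*
$$\big|\|\Delta(\cdot;S)\|_A-d\big|\le\varrho\qquad\text{and}\qquad\|\Delta(\cdot;S^{-i})\|_A\le d+\varrho.$$
*Then $S_0$ is regular with probability at least $1-C/n$.*

#### 5.1.1. Steps of the proof

Write $I(\theta):=\|\check b_\theta-b\|_A^2$ and $D(\theta,\theta'):=\|\check b_\theta-\check b_{\theta'}\|_A^2$. For $z=(x,y)$, let $\Phi(z;S)$ be either
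$$\Delta(x;S)\big(b_\theta(x;S)+b_{\theta'}(x;S)-2y\big)\qquad\text{or}\qquad\Delta(x;S)^2.$$
There are at most $2n^4$ such functions, and $|\Phi|\le4\sqrt J|\Delta|\le8J$. Let $P\Phi(S)$ be the integral of $\Phi(\cdot;S)$ against the law of $Z_1$, and put $\overline\Phi(z;S):=\Phi(z;S)-P\Phi(S)$.

**Step 1: hold-out errors.** Fix $\delta$, put $|\delta|:=\sum_i\delta_i$, and consider
$$H_\Phi(\delta):=\sum_{i=1}^n\delta_i\overline\Phi(Z_i;S_\delta^{-i}).$$
The sample $S_\delta$ has the law of $S_0$ and is independent of $(Z_i)_{i:\delta_i=1}$. Given $S_\delta$, the terms of $H_\Phi(\delta)$ are therefore independent, centered and bounded by $16J$. If $S_\delta$ is regular, their variances are at most $16J(d+\varrho)^2$.

By Bernstein's inequality, a union bound and Lemma 5.3, with probability at least $1-C/n$,
$$|H_\Phi(\delta)|\le C\big((d+\varrho)\sqrt{J|\delta|\ell}+J\ell\big)\qquad\text{for all }\Phi.$$
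In all cases, $|H_\Phi(\delta)|\le16Jn$. Hence there is a random variable $\Xi(\delta)\ge0$, the same for all $\Phi$, such that
$$|H_\Phi(\delta)|\le\frac{|\delta|}{52}(d+\varrho)^2+\Xi(\delta),\qquad\mathbb E\,\Xi(\delta)\le CJ\ell.\tag{5}$$

**Step 2: extrapolation to the leave-one-out error.** Let $\mathbf E_t$ denote expectation over i.i.d. Bernoulli$(t)$ coordinates $\delta_j$, with the pool fixed. Set
$$\Gamma_\Phi(\delta):=\frac1n\sum_{i=1}^n\overline\Phi(Z_i;S_\delta^{-i}).$$
Since $S_\delta^{-i}$ does not depend on $\delta_i$, we have $\mathbf E_t\Gamma_\Phi=(nt)^{-1}\mathbf E_tH_\Phi$ for $t>0$. By (5),
$$|\mathbf E_t\Gamma_\Phi|\le\frac{(d+\varrho)^2}{52}+\frac{\mathbf E_t\Xi}{nt}.\tag{6}$$

In $\Gamma_\Phi$, including in the integrals $P\Phi$, replace each estimator by the polynomial of Lemma 5.2(iii). This gives a polynomial $\Pi_\Phi(\delta)$ of degree at most $k:=8Jr$ such that
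$$|\Gamma_\Phi(\delta)-\Pi_\Phi(\delta)|\le e(\delta):=CJ^{3/2}/n+CJ\mathbf 1_{\delta\text{ unbalanced}}.$$
By Lemma 5.2(i), $\mathbb E\,e(\delta)\le CJ^{3/2}/n$ for each $\delta$.

The map $t\mapsto\mathbf E_t\Pi_\Phi$ is a polynomial of degree at most $k$, and it equals $\Pi_\Phi(0)$ at $t=0$. Lemma 5.1 and (6) give
$$|\Gamma_\Phi(0)|\le\frac{(d+\varrho)^2}{26}+e(0)+\int\Big(\frac{8k^2}n\mathbf E_t\Xi+2\mathbf E_te\Big)\nu(dt).$$
The last two terms do not depend on $\Phi$, and their expectation is at most $CJ^3\ell^3/n$.

With probability at least $1-C/n$, the sample $S_0$ is regular and $\delta=0$ is balanced. On this event, $(d+\varrho)^2\le2D(\theta,\theta')+8\varrho^2$, and Lemma 5.2(ii) gives
$$\frac1n\sum_{i=1}^n|P\Phi(S_0^{-i})-P\Phi(S_0)|\le\frac{CJ^{3/2}r}n.$$
On the complement, we use $|\Phi|\le8J$. We obtain a random variable $\Xi'\ge0$, with $\mathbb E\,\Xi'\le CJ^3\ell^3/n$, such that for all $\Phi$,
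$$\Big|\frac1n\sum_{i=1}^n\Phi(Z_i;S_0^{-i})-P\Phi(S_0)\Big|\le\frac{D(\theta,\theta')}{13}+\Xi'.\tag{7}$$
For the two types of $\Phi$, the left-hand side is respectively
$$|\mathrm{CV}(\theta)-\mathrm{CV}(\theta')-I(\theta)+I(\theta')|\qquad\text{and}\qquad|\widehat D(\theta,\theta')-D(\theta,\theta')|.$$

**Step 3: conclusion.** Fix $\theta\in\Theta$, and put $D_1:=D(\widehat\theta_1,\theta)$ and $D_2:=D(\widehat\theta_1,\widehat\theta_2)$. Then $D(\widehat\theta_2,\theta)\le2D_1+2D_2$. The definitions of $\widehat\theta_1,\widehat\theta_2$ and (7) yield
$$I(\widehat\theta_1)\le I(\theta)+\frac{D_1}{13}+\Xi',\qquad I(\widehat\theta_2)\le I(\theta)+\frac{D_2-D_1}4+\frac9{52}(D_1+D_2)+\frac32\Xi'.$$
By the parallelogram identity,
$$\|\widetilde b-b\|_A^2=\frac{I(\widehat\theta_1)+I(\widehat\theta_2)}2-\frac{D_2}4\le I(\theta)+\frac54\Xi'.$$
This holds simultaneously for all $\theta$, which proves the theorem. ∎

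#### 5.1.2. Proof of Lemma 5.1

Markov's polynomial inequality states that $\sup_{[0,1]}|q'|\le2k^2\sup_{[0,1]}|q|$. With $t_0:=1/(4k^2)$, it gives
$$\sup_{[0,1]}|q|\le\sup_{[t_0,1]}|q|+\tfrac12\sup_{[0,1]}|q|.$$
So $q\mapsto q(0)$ has norm at most $2$ for the uniform norm on $[t_0,1]$. By the Hahn-Banach and Riesz theorems, it is represented by a nonzero signed measure on $[t_0,1]$ of total variation at most $2$. Take for $\nu$ its normalized variation. ∎

#### 5.1.3. Proof of Lemma 5.2

(i) Intervals have at most $4n^2$ nonempty traces on the pool. Take $\delta$ uniform and a trace of size $N$. The number of its points in $S_\delta$ has mean $N/2$, and it is a constant plus at most $N$ independent Bernoulli variables. By Hoeffding's inequality, it is below $N/4$ with probability at most $e^{-N/8}$, which is at most $n^{-7}$ when $N\ge r$. This proves the first claim. The second follows because exchanging $Z_j$ and $Z_j'$ preserves the law of the pool.

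(ii) Fix $\theta$ and $x$, and give the point $u=(X_u,Y_u)$ the weight $w_u:=\omega_\theta(x-X_u)$. Put $W(S):=\sum_{u\in S}w_u$. By (3), $b_\theta(x;S)=\mathbf 1_A(x)\mu_1(S)\chi(\mu_2(S))$, where $\mu_1$ and $\mu_2$ have the form
$$\mu(S)=\frac1{W(S)}\sum_{u\in S}w_u\xi_u,\qquad|\xi_u|\le1,$$
with the convention $0/0=0$.

Let $v_0$ be the $r$-th largest weight in the pool, and let $W_0:=\sum_u(w_u\wedge v_0)$. Call $u$ *heavy* if $w_u>v_0$. There are fewer than $r$ heavy points, and the others have total weight at most $W_0$. Define $p_\theta(x,u):=1$ for heavy points, and $p_\theta(x,u):=w_u/W_0$ for the others. Then $\sum_up_\theta(x,u)\le r$.

For $0<v<v_0$, the interval $\{y:\omega_\theta(x-y)>v\}$ contains $N_v\ge r$ points of the pool. If $\delta$ is balanced, it contains at least $N_v/4-1\ge N_v/8$ points of $S_\delta^{-i}$. Integrating in $v$ gives
$$W(S_\delta)\ge W(S_\delta^{-i})\ge W_0/8.\tag{8}$$

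We claim that, for balanced $\delta$,
$$|\mu(S_\delta)-\mu(S')|\le16\sum_{u\in S_\delta\triangle S'}p_\theta(x,u).$$
This is clear if $S_\delta\triangle S'$ contains a heavy point. If it does not and $W_0=0$, both sides vanish. In the remaining case, the identity $\sum_{u\in S'}w_u(\xi_u-\mu(S'))=0$ gives
$$W(S_\delta)\,|\mu(S_\delta)-\mu(S')|\le2\sum_{u\in S_\delta\triangle S'}w_u,$$
and (8) applies. With (3), the claim proves the bound on $b_\theta$.

To integrate $p_\theta$, we use a rank argument in the spirit of Stone [16]. Let $\Omega$ be the event that, for every $j$, each interval containing at most $j$ points of the pool has $P_X$-measure at most $(2j+4r)/n$.

By the quantile transform, it suffices to bound $\mathbb P(\Omega^c)$ for uniform variables. Cut $(0,1)$ into $\lfloor n/r\rfloor$ equal cells, whose length lies in $[r/n,2r/n]$. By Chernoff's bound, all cells contain at least $r$ points, except with probability at most $ne^{-r/4}\le n^{-5}$. An interval with at most $j$ points then meets at most $j/r+2$ cells, so $\Omega$ holds.

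Let $M(x,u)\ge1$ be the number of points of the pool in the closed segment between $x$ and $X_u$. All of them have weight at least $w_u$. So $M(x,u)<r$ if $u$ is heavy, and $W_0\ge M(x,u)w_u$ otherwise. Hence
$$p_\theta(x,u)\le\mathbf 1_{M(x,u)<r}+1/M(x,u).$$
On each side of $X_u$, the set $\{x:M(x,u)\le j\}$ is an interval containing at most $j$ points of the pool. On $\Omega$, we get
$$\int p_\theta(x,u)P_X(dx)\le\frac{12r}n+\sum_{j<2n}\frac{4j+8r}{nj(j+1)}+\frac1{2n}\le\frac{C\ell}n.$$

(iii) Let $T$ be the set of indices $j$ such that $Z_j$ or $Z_j'$ is heavy, so that $|T|<r$. Write $S=S_\delta^{-i}$. Let $\overline W$ be $W_0$ plus the total weight of the points of $S$ with index in $T$. It depends only on $(\delta_j)_{j\in T}$. We always have $W(S)\le\overline W$. By (8), $\overline W\le9W(S)$ when $\delta$ is balanced. Define
$$\mu^\circ(\delta):=\mu(S)\Big[1-\Big(1-\frac{W(S)}{\overline W}\Big)^r\Big]=\frac{\sum_{u\in S}w_u\xi_u}{\overline W}\sum_{l=0}^{r-1}\Big(1-\frac{W(S)}{\overline W}\Big)^l,$$
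and $\mu^\circ(\delta):=0$ if $\overline W=0$. Then $|\mu^\circ|\le1$. For balanced $\delta$, we have $|\mu^\circ(\delta)-\mu(S)|\le(8/9)^r\le1/n$.

For fixed $(\delta_j)_{j\in T}$, $\mu^\circ$ is a polynomial of degree at most $r$ in the other coordinates. Every function of $(\delta_j)_{j\in T}$ is a polynomial of degree at most $|T|$. So $\mu^\circ$ has degree at most $2r$ on $\{0,1\}^n$. By (3), $\mathbf 1_A(x)\mu_1^\circ\chi(\mu_2^\circ)$ has the required properties. ∎

#### 5.1.4. Proof of Lemma 5.3

We use Talagrand's convex distance inequality [18]. For the uniform measure $\mathbf P$ on $\{0,1\}^n$, every subset $E$ and every $y>0$,
$$\mathbf P(E)\,\mathbf P\Big(\sup_{\|a\|_2\le1}\ \inf_{\delta'\in E}\sum_ja_j\mathbf 1_{\delta_j\ne\delta_j'}\ge y\Big)\le e^{-y^2/4}.$$

Fix $\theta,\theta'$ and a pool in $\Omega$. Put $g(\delta):=\|\Delta(\cdot;S_\delta)\|_A$ and $p:=p_\theta+p_{\theta'}$. Let $\delta$ be balanced, and let $\varphi:=\Delta(\cdot;S_\delta)/g(\delta)$, with $0/0=0$. By Lemma 5.2(ii), for every $\delta'$,
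$$g(\delta)-g(\delta')\le\int\varphi\,\big(\Delta(\cdot;S_\delta)-\Delta(\cdot;S_{\delta'})\big)dP_X\le\sum_ja_j\mathbf 1_{\delta_j\ne\delta_j'},$$
where $a_j:=CJ\int|\varphi|\,(p(\cdot,Z_j)+p(\cdot,Z_j'))dP_X$. By the Cauchy-Schwarz inequality,
$$\sum_ja_j^2\le CJ^2\sum_u\int p(\cdot,u)dP_X\int\varphi^2p(\cdot,u)dP_X\le\frac{CJ^2\ell^2}n=:\varsigma^2.$$
With $y:=\varsigma\sqrt{20\ell}$, it follows that for every real $v$,
$$\mathbf P(g\le v)\,\mathbf P(g\ge v+y,\ \delta\text{ balanced})\le n^{-5}.$$
Let $g_0$ be a $\mathbf P$-median of $g$. Taking $v=g_0$ and $v=g_0-y$, and using Lemma 5.2(i), we get $\mathbf P(|g-g_0|\ge y)\le10n^{-5}$.

Now let $\delta$ be uniform and independent of the pool. The variables $V:=g(\delta)$ and $V':=g(1-\delta)$ are independent copies of $\|\Delta(\cdot;S_0)\|_A$, and the previous bound gives $\mathbb P(|V-V'|\ge2y)\le Cn^{-5}$. By the symmetrization inequality,
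$$\mathbb P(|V-d|\ge2y)\le2\,\mathbb P(|V-V'|\ge2y)\le Cn^{-5}.$$
A union bound over $(\theta,\theta')$ gives the first condition of regularity.

For the second, suppose that $\Omega$ holds and that $\delta=0$ is balanced. Lemma 5.2(ii) and $p_\theta\le1$ then give $\|\Delta(\cdot;S_0)-\Delta(\cdot;S_0^{-i})\|_A^2\le CJ^2\ell/n$ for all $\theta,\theta',i$. ∎

### 5.2. Proof of Corollary 3.3

Fix $\theta\in\Theta_m$ and $x\in A$. By Bernstein's inequality, outside an event of probability at most $Ce^{-c\ell^2}$,
$$\widehat f_{h'}(x)\ge m/2\qquad\text{and}\qquad N_\theta(x)\le2\|f\|_\infty\|\overline K\|_1+1.$$
The bracket in (2) is then at least $1-e^{-c\ell^2}$. Since $\check b_\theta(x)$ is a convex combination of $\widehat b_{h,h'}(x)$ and $0$,
$$(\check b_\theta(x)-b(x))^2\le\frac4{m^2}\big(\widehat s_h(x)-b(x)\widehat f_{h'}(x)\big)^2+e^{-c\ell^2}b(x)^2.$$
On the exceptional event, use $|\check b_\theta|\le\sqrt J\max_i|Y_i|$ and the Cauchy-Schwarz inequality. Its contribution is at most $C(1+b(x)^2)/n$. Integrate over $A$ and apply Theorem 3.2. ∎

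### 5.3. Proof of Theorem 4.2

For an even, bounded and integrable function $G$, Hoeffding's decomposition reads
$$\frac1{n(n-1)}\sum_{i\ne j}Y_iY_jG(X_i-X_j)=\langle G*s,s\rangle+2L(G)+U(G).$$
Here $L(G):=n^{-1}\sum_iY_i(G*s)(X_i)-\langle G*s,s\rangle$, and $U(G)$ is the normalized $U$-statistic of the canonical projection $H_G$ of $yy'G(x-x')$.

Let $I(h):=\|\widehat s_h-s\|_2^2$ and $R(h):=\mathbb EI(h)$, and let $h_*$ minimize $R$ on $\mathcal H_n$. Put
$$G_h:=K_h-K_{h_*},\qquad d(h)^2:=\|G_h*s\|_2^2+\frac{\|G_h\|_2^2}n,\qquad F(h):=\sum_{G\in\mathcal G_h}(|L(G)|+|U(G)|),$$
where $\mathcal G_h$ consists of $G_h$, $G_h*K_{h_0}$, $G_h*K_{h_*}$ and $G_h*G_h$.

Case (ii) uses two lemmas. Let $\mu(dt):=|\mathcal Fs(t)|^2dt/(2\pi)$, whose mass is $\|s\|_2^2\le\|f\|_\infty\mathbb E(Y_1^2)$. For $\gamma\in(0,1/4]$, set
$$w(t):=|t|^{2k}\wedge|t|^{-1-\gamma},\qquad W(h):=\int w(ht)\mu(dt)+\frac1{nh}.$$

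**Lemma 5.4.** *In case (ii), one can choose $\gamma$, depending only on $K$, so that $W(h_*)\le C/(nh_*)$ and, for $h\ge h_*$,*
$$\int_{h_*}^hW(\eta)\frac{d\eta}\eta\le C\Big(\|G_h*s\|_2^2+\frac1{nh_*}\Big).$$

**Lemma 5.5.** *In case (ii), let $\eta\in[1/n,1]$ and $G=\psi_\eta*\lambda$, where $\lambda$ is a symmetric signed measure of total variation at most $4\|K\|_1$. Then*
$$\mathbb E|L(G)|^3+\mathbb E|U(G)|^3\le C(W(\eta)/n)^{3/2}.$$

#### 5.3.1. Steps of the proof

**Step 1: comparison with the single bandwidth $h_*$.** Let $D(h,\eta):=\|\widehat s_h-\widehat s_\eta\|_2^2$ and
$$Q(G):=\frac1{n^2}\sum_{i\ne j}Y_iY_j(G*K_{h_0})(X_i-X_j)-\frac1n\sum_iY_i(G*s)(X_i).$$
Then $\mathrm{crit}(h)=I(h)-\|s\|_2^2-2Q(K_h)$. The definitions of $\widehat h_1,\widehat h_2$ and the parallelogram identity give, for every $h\in\mathcal H_n$,
$$\|\widetilde s-s\|_2^2\le I(h)+Q(K_{\widehat h_1}+K_{\widehat h_2}-2K_h)-\tfrac18D(\widehat h_1,\widehat h_2)-\tfrac18D(\widehat h_1,h).$$
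Let $h_\circ$ minimize $I$, and average this inequality over $h\in\{h_\circ,h_*\}$. The $Q$ term becomes $Q(G_{\widehat h_1}+G_{\widehat h_2}-G_{h_\circ})$. Moreover,
$$D(\widehat h_1,h_*)+D(\widehat h_2,h_*)+D(h_\circ,h_*)\le5D(\widehat h_1,h_*)+2D(\widehat h_1,\widehat h_2)+2D(\widehat h_1,h_\circ).$$
Therefore
$$\|\widetilde s-s\|_2^2-I(h_\circ)\le3\sup_{h\in\mathcal H_n}\Big\{\tfrac12(I(h_*)-I(h))_++|Q(G_h)|-\tfrac1{80}D(h,h_*)\Big\}.\tag{9}$$

Put $v:=\mathbb E(Y_1^2)$, $\widehat v:=n^{-1}\sum_iY_i^2$ and $c_n:=1-1/n$. Hoeffding's decomposition gives
$$\begin{aligned}
Q(G_h)&=\langle G_h*s,c_ns_{h_0}-s\rangle+c_n(2L+U)(G_h*K_{h_0})-L(G_h),\\
D(h,h_*)&=\widehat v\|G_h\|_2^2/n+c_n\|G_h*s\|_2^2+c_n(2L+U)(G_h*G_h),\\
I(h)-R(h)&=(\widehat v-v)\|K_h\|_2^2/n+c_n(2L+U)(K_h*K_h)-2L(K_h).
\end{aligned}$$
We have $R(h_*)\le R(h)$, $\|K_h\|_2^2\le Cn$, and
$$K_h*K_h-K_{h_*}*K_{h_*}=G_h*G_h+2G_h*K_{h_*}.$$
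So the expression in braces in (9) is at most
$$CF(h)+Cd(h)\big(|\widehat v-v|+\|s_{h_0}-s\|_2+1/n\big)-cd(h)^2.$$
Since $\mathbb E(\widehat v-v)^2\le\mathbb E(Y_1^4)/n$, it is enough to prove that, for each fixed $\epsilon>0$,
$$\mathbb E\sup_{h\in\mathcal H_n}\{F(h)-\epsilon d(h)^2\}\le Cr_n.\tag{10}$$
The supremum is nonnegative, as the expression vanishes at $h_*$.

**Step 2: proof of (10) in case (i).** By Young's inequality, every $G\in\mathcal G_h$ satisfies
$$\|G*s\|_\infty\le C,\qquad\|G\|_\infty\le Cn,\qquad\|G*s\|_2^2+\|G\|_2^2/n\le Cd(h)^2\le C.$$
Let $\tau:=1+4\ell/\alpha$. In $L$ and $U$, replace $Y_i$ by $Y_i\mathbf 1_{|Y_i|\le\tau}$ and recenter, keeping the function $G*s$ in $L$. The supremum over $h$ of the resulting error has expectation at most $Cn\,\mathbb E(|Y_1|\mathbf 1_{|Y_1|>\tau})\le C/n$.

We use Houdré and Reynaud-Bouret [11, Theorem 3.4], with the operator norm bounded by the $L^2$ norm. For a bounded symmetric canonical kernel $H$ and $x\ge1$, with probability at least $1-Ce^{-x}$, the normalized $U$-statistic is bounded in absolute value by
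$$C\Big(\|H\|_{L^2}\frac xn+\sup_z\|H(z,\cdot)\|_{L^2}\Big(\frac xn\Big)^{3/2}+\|H\|_\infty\Big(\frac xn\Big)^2\Big).$$
After truncation, the three norms are at most $C\tau\|G\|_2$, $C\tau^2\|G\|_2$ and $C\tau^2n$. Together with Bernstein's inequality for $L$, this gives, with probability at least $1-Ce^{-x}$,
$$|L(G)|+|U(G)|\le C\Big(\frac{\tau x\,d(h)}{\sqrt n}+\frac{\tau^2x^2}n\Big)\le\frac\epsilon4d(h)^2+\frac{C\tau^2x^2}n.$$
A union bound over at most $4n$ functions $G$, followed by integration in $x$, proves (10).

**Step 3: proof of (10) in case (ii).** Since $\eta\,\partial_\eta K_\eta=\psi_\eta$, Fubini's theorem gives
$$G_h=\int_{h_*}^h\psi_\eta\frac{d\eta}\eta,\qquad G_h*G_h=\int_{h_*}^h2\psi_\eta*G_\eta\frac{d\eta}\eta.$$
By linearity of $L$ and $U$ and by Lemma 5.5, there is a nonnegative process $\dot F$ such that
$$F(h)\le\Big|\int_{h_*}^h\dot F(\eta)\frac{d\eta}\eta\Big|,\qquad\mathbb E\dot F(\eta)^3\le C(W(\eta)/n)^{3/2}.$$

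Write $\eta=h_*e^u$. Define $\rho(\eta):=(|u|\wedge1)/(n\eta)$ for $u\le1$, and $\rho(\eta):=W(\eta)$ for $u>1$. We claim that
$$\Big|\int_{h_*}^h\rho(\eta)\frac{d\eta}\eta\Big|\le Cd(h)^2.\tag{11}$$
The reverse triangle inequality gives $\|G_h\|_2\ge\|K\|_2|h^{-1/2}-h_*^{-1/2}|$. For $h\le eh_*$, (11) follows from
$$|\partial_u(e^{-u/2}-1)^2|=e^{-u}|e^{u/2}-1|\ge e^{-u}(|u|\wedge1)/3.$$
For $h>eh_*$, it follows from $\rho\le W$, Lemma 5.4 and $d(h)^2\ge c/(nh_*)$.

By (11), the supremum in (10) is at most $\int_{1/n}^1(\dot F-c\rho)_+\,d\eta/\eta$. Since $(x-a)_+\le x\wedge(x^3/a^2)$ for $x\ge0$ and $a>0$,
$$\mathbb E(\dot F-c\rho)_+\le C\min\big\{(W/n)^{1/2},\ (W/n)^{3/2}\rho^{-2}\big\}.$$
We bound the right-hand side in three ranges.

- For $|u|\le1$, we have $W(\eta)\le CW(h_*)\le C/(nh_*)$. The bound is $Cn^{-1}h_*^{-1/2}(1\wedge h_*u^{-2})$.
- For $u>1$, the bound is $Cn^{-3/2}W(\eta)^{-1/2}\le C\sqrt\eta/n$.
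- For $u<-1$, we have $W(\eta)\le e^{(1+\gamma)|u|}W(h_*)\le Ce^{\gamma|u|}/(n\eta)$. The bound is $Ce^{3\gamma|u|/2}\sqrt\eta/n\le Ce^{-|u|/8}/n$.

Each bound has integral at most $C/n$ with respect to $du=d\eta/\eta$ on $\{\eta\le1\}$. This proves (10). ∎

#### 5.3.2. Proof of Lemma 5.4

Choose $t_0>0$ such that $\kappa\ge1/2$ on $[0,t_0]$. By Assumption 4.1, $\inf_{T\ge t_0}\int_0^T\kappa>0$. Since $\kappa(t)=O(t^{-2})$, we have $\int_0^\infty|\kappa(t)||t^\gamma-1|dt\to0$ as $\gamma\to0$. For $\gamma$ small enough, there is thus $c_1>0$ such that
$$\overline\kappa(T):=(1+\gamma)\int_0^1\kappa(xT)x^\gamma dx\ge c_1(1\wedge T^{-1-\gamma})\qquad\text{for all }T>0.$$

Choose $t_1\ge1$ such that $|\kappa(t)|\le c_1t^{-1-\gamma}/2$ for $t\ge t_1$. For such $t$ and every $a\in(0,1]$, we have $\overline\kappa(at)-\kappa(t)\ge c_1w(t)/2$. For $0<t\le t_1$, the bounds $c(t\wedge1)^k\le|1-\phi(t)|\le Ct^k$ give
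$$\overline\kappa(at)-\kappa(t)\ge c(t/t_1)^{2k}-C(at)^{2k}.$$
Fixing $a$ small enough, we obtain $\overline\kappa(at)-\kappa(t)\ge cw(t)$ for all $t>0$.

Let $B(h):=\|s_h-s\|_2^2=\int(1-\kappa(ht))\mu(dt)$. For every $\eta\in(0,h_*]$,
$$B(h_*)-B(\eta)\le C/(n\eta).$$
For $\eta\ge1/n$, this follows from $B(h_*)\le R(h_*)\le R(\eta)$. For $\eta<1/n$, it follows from $B(h_*)\le C$. Hence
$$c\int w(h_*t)\mu(dt)\le(1+\gamma)\int_0^1\big(B(h_*)-B(axh_*)\big)x^\gamma dx\le\frac C{nh_*}.$$
This is the first assertion.

For the second, consider $\int_{h_*}^hw(\eta t)d\eta/\eta$. If $|t|\ge1/h_*$, it is at most $w(h_*t)$. If $|t|<1/h_*$, it is at most
$$C(1\wedge|ht|^{2k})\le C(1-\phi(ht))^2\le C(\phi(ht)-\phi(h_*t))^2+Cw(h_*t).$$
Integrate against $\mu$ and use the first assertion. ∎

#### 5.3.3. Proof of Lemma 5.5

Write $g:=G*s$ and $W:=W(\eta)$. The assumptions imply that $s$ is bounded, so $\|g\|_\infty\le C$. Since $\mathcal F\psi(t)=t\phi'(t)$, the function $|\mathcal F\psi|/\sqrt w$ is bounded. It also belongs to $L^4$, because $\gamma\le1/4$. Plancherel's identity gives $\|g\|_2^2\le CW$. The Hausdorff-Young and Hölder inequalities give
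$$\|g\|_4\le C\|\mathcal Fg\|_{4/3}\le CW^{1/2}\eta^{-1/4}.$$
Thus $\|g\|_6^6\le CW^2/\eta\le CnW^3$, and
$$\mathbb E|Y_1g(X_1)|^3\le\mathbb E(Y_1^4)^{1/2}\,\mathbb E(Y_1^2g(X_1)^6)^{1/2}\le C\sqrt n\,W^{3/2}.$$
By Rosenthal's inequality,
$$\mathbb E|L(G)|^3\le C\Big(\frac{\mathbb E(Y_1^2g(X_1)^2)}n\Big)^{3/2}+\frac{C\,\mathbb E|Y_1g(X_1)|^3}{n^2}\le C(W/n)^{3/2}.$$

Put $H_{ij}:=H_G(Z_i,Z_j)$. In the expansion of $\mathbb EU(G)^4$, a term vanishes if some index appears only once. The remaining terms involve four, three or two indices, and the Cauchy-Schwarz inequality yields
$$\mathbb EU(G)^4\le\frac C{n^8}\Big(n^4(\mathbb EH_{12}^2)^2+n^3\mathbb E(H_{12}^2H_{13}^2)+n^2\mathbb EH_{12}^4\Big).$$
We have $\|G\|_2^2+\|G\|_\infty\le C/\eta$. Therefore $\mathbb E(H_{12}^2|Z_1)\le C(1+Y_1^2)/\eta$ and $\mathbb EH_{12}^4\le C/\eta^4$. Since $n\eta\ge1$, we get $\mathbb EU(G)^4\le Cn^{-4}\eta^{-2}\le C(W/n)^2$. ∎

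### 5.4. Proof of Proposition 4.3

Choose $\eta\in(0,1]$ with $\|K_\eta*\mathbf 1_{[0,1]}-\mathbf 1_{[0,1]}\|_2^2\le1/16$. Put $B^2:=8+32\|K\|_2^2/\eta$, and choose $a\in(0,1]$ with $e^{B^2}(1+\|K\|_2^2)\le B^2/(4a)$. Take $n\ge B^2\vee(\eta a)^{-1}$. Let $\mathbb E_0$ and $\mathbb E_1$ correspond to $b=0$ and $b=B/\sqrt n$.

Suppose that the inequality fails for $b=0$. Comparison with $h=1$ gives $\mathbb E_0\|\widehat s\|_2^2\le(1+\|K\|_2^2)/n$. The likelihood ratio has second moment $e^{B^2}$ under $\mathbb E_0$. In the second model, $\|s\|_2^2=B^2/(na)$. So the Cauchy-Schwarz inequality gives $\mathbb E_1\|\widehat s\|_2\le\|s\|_2/2$, and hence
$$\mathbb E_1\|\widehat s-s\|_2^2\ge\frac{B^2}{4na}.$$
On the other hand,
$$\mathbb E_1\|\widehat s_{\eta a}-s\|_2^2\le\frac{B^2}{16na}+\frac{2\|K\|_2^2}{n\eta a}\le\frac{B^2}{8na}.$$
The difference is at least $B^2/(8na)\ge1/n$. ∎
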